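# A short proof of a corrected quadratic error expansion for the conditional hazard kernel estimator on functional random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider kernel estimation of the derivative of the conditional hazard function when the covariate is functional and the data form a stationary mixing random field. The exact mean squared error expansion stated by Rabhi and Soltani (2016) is false as printed, and we give a short proof of a corrected version. Besides the usual smoothness and small-ball conditions, we assume bounded conditional densities for pairs of responses and a mixing series that converges over the lattice. The expansion then holds for the original estimator under a tail condition on the response kernel, which the logistic kernel satisfies. Without that condition it holds for a clipped estimator, equal to the original one with probability tending to one. Counterexamples show that none of these three conditions can be deleted for the original estimator. The proof rests on one covariance bound, which gives both the asymptotic variance and the uniform integrability needed to remove the random denominator.

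**Keywords:** Conditional hazard function; Kernel estimation; Mean squared error; Random field; Functional data

**MSC 2010 No.:** 62G05, 62G20, 62N02

## 1. Introduction

Kernel smoothing of spatially dependent data goes back to Tran (1990), and kernel estimation of a hazard rate to Watson and Leadbetter (1964). For a functional covariate, the conditional hazard estimator was introduced by Ferraty et al. (2008). Its quadratic error was studied by Quintela-del-Río (2008) and Rabhi et al. (2013, 2015), and the spatial case by Laksaci and Mechab (2010, 2014). The kernel constants in such expansions are those of Ferraty et al. (2007).

The closest work is Rabhi and Soltani (2016), cited below as RS. Their main result, Theorem 3.19, expands the mean squared error of the estimated hazard derivative. Their Theorem 3.8 does the same for derivatives of the conditional distribution function. The proof of Theorem 3.19 evaluates three variances and three cross-covariances by separating near and distant sites at tuned radii. It refers to Rabhi et al. (2013) for the passage to the ratio. That passage is a real difficulty, as discussed by Doukhan and Lang (2009), who use moments of the denominator of order greater than two to bound a ratio in $L^2$.

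The aim of this paper is a shorter, self-contained proof that includes the ratio step. We bound $\sum_{\mathbf i}\mathbb E\,\xi_{\mathbf i}\,g(U-\xi_{\mathbf i})$, where $U=\sum_{\mathbf i}\xi_{\mathbf i}$, for an arbitrary Lipschitz function $g$. The identity function gives the variance, and a soft threshold gives uniform integrability. No cut-off radius, cross-covariance or fourth moment has to be computed. The leave-one-out sum comes from Stein's method (see Bolthausen (1982)). The telescoping argument that bounds it is due to Dedecker (1998), and El Machkouri (2011) used it for the central limit theorem for kernel estimators.

The literal statement of RS cannot be proved: under its hypotheses the mean squared error can be infinite. We prove it with corrected constants, for the same range of bandwidths and with a smaller remainder, after the following repairs.

- We state the smoothness and kernel moment conditions needed for the Taylor expansion.
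- We assume bounded conditional densities for pairs of responses, and we sum the mixing series over $\mathbb Z^N$. The proofs in RS use conditions of both kinds.
- We either impose a tail condition on the response kernel or clip the estimator.

The same argument gives a corrected Theorem 3.8 for derivatives of order $j\ge1$. The almost complete convergence result of RS is a separate statement, which we neither use nor reprove.

## 2. The Model

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb N^N$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. It is observed on $I_{\mathbf n}=\prod_{k\le N}\{1,\dots,n_k\}$, which has $n=n_1\cdots n_N$ sites. Limits are taken as $\min_k n_k\to\infty$ with the ratios $n_j/n_k$ bounded. The letters $C,c$ denote positive constants, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb P)$.

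Let $\alpha(E,E')$ be the strong mixing coefficient between the $\sigma$-fields generated by the $Z_{\mathbf i}$ on two finite sets $E,E'$. We assume that, for a nonincreasing function $\varphi$ and some $\delta>0$,

$$\alpha(E,E')\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')),\tag{1}$$

$$\sum_{\mathbf j\in\mathbb Z^N\setminus\{0\}}\|\mathbf j\|^\delta\varphi(\|\mathbf j\|)<\infty.\tag{2}$$

The only result on mixing that we quote is the classical inequality (see Doukhan (1994))

$$|\operatorname{Cov}(V,V')|\le4\|V\|_\infty\|V'\|_\infty\,\alpha(E,E'),\tag{3}$$

valid for bounded variables $V,V'$ measurable with respect to these two $\sigma$-fields.

Fix $x\in\mathcal F$ and $y\in\mathbb R$. Let $F(\cdot|z)$ be the conditional distribution function of $Y$ given $X=z$, with density $f(\cdot|z)$ near $y$. Derivatives are taken in the response variable, and omitted arguments are $(y|x)$. When $F<1$, put $R_k=F^{(k)}/(1-F)$. The conditional hazard and its derivative are

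$$\lambda=R_1,\qquad\lambda'=R_2+R_1^2.$$

Write $h=h_H$ and $r=h_K$ for the two bandwidths. Put $\phi_x(s)=\mathbb P(d(x,X)<s)$ and $p=\phi_x(r)$. Given a kernel $K$ and a distribution function $H$, set

$$K_{\mathbf i}=K\big(d(x,X_{\mathbf i})/r\big)\mathbb 1_{\{d(x,X_{\mathbf i})<r\}},\qquad H_{\mathbf i}^{(k)}=H^{(k)}\big((y-Y_{\mathbf i})/h\big),$$

$$D=\frac1{n\mathbb EK_{\mathbf 1}}\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i},\qquad G_k=\frac1{nh^k\mathbb EK_{\mathbf 1}}\sum_{\mathbf i\in I_{\mathbf n}}K_{\mathbf i}H_{\mathbf i}^{(k)}.$$

A ratio with zero denominator is taken to be zero. The estimators are

$$\widehat F^{(k)}=\frac{G_k}D,\qquad\widehat R_k=\frac{G_k}{D-G_0},\qquad\widehat\lambda=\widehat R_1,\qquad\widehat\lambda'=\widehat R_2+\widehat R_1^2.$$

Fix $L>0$. Let $\widetilde R_k$ be the point of $[-Lh^{-k},Lh^{-k}]$ nearest to $\widehat R_k$, and put $\widetilde\lambda'=\widetilde R_2+\widetilde R_1^2$. This clipping never acts if

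$$|H'|\le L(1-H)\quad\text{and}\quad|H''|\le L(1-H),\tag{4}$$

because then $h^k|G_k|\le L(D-G_0)$ for $k=1,2$.

## 3. Main Results

Let $m\ge1$ be an integer, $J$ an open interval containing $y$, and $\mathcal N_x$ a ball centered at $x$. For a Lipschitz function $u$ on $[0,1]$ write $M(u)=u(1)-\int_0^1u'(s)\beta_x(s)\,ds$, with $\beta_x$ as in (H6). Put

$$\beta_0=M(sK(s)),\qquad\beta_1=M(K),\qquad\beta_2=M(K^2).$$

We use the following hypotheses.

**(H1)** $\phi_x(s)>0$ for all $s>0$.

**(H2)** For some $1<a<\delta/N$, we have $\sup_{\mathbf i\ne\mathbf j}\mathbb P\big(d(x,X_{\mathbf i})<r,\ d(x,X_{\mathbf j})<r\big)\le Cp^{1+1/a}$.

**(H3)** For $\mathbf i\ne\mathbf j$, the conditional law of $(Y_{\mathbf i},Y_{\mathbf j})$ given $(X_{\mathbf i},X_{\mathbf j})\in\mathcal N_x^2$ has on $J^2$ a density bounded by $C$.

**(H4)** For $z\in\mathcal N_x$, $F(\cdot|z)$ is of class $C^{m+2}$ on $J$. The maps $(z,v)\mapsto F^{(k)}(v|z)$, $k\le m+2$, are continuous at $(x,y)$. For $0\le k\le m$, as $s\to0$,

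$$\Psi_k(s):=\mathbb E\big[F^{(k)}(y|X)-F^{(k)}(y|x)\,\big|\,d(x,X)=s\big]=\Psi_k'(0)s+o(s).$$

**(H5)** For $1\le k\le m$, $H^{(k)}$ exists, is bounded, and is $o(|t|^{-k-2})$ as $|t|\to\infty$. Moreover, $\int tH'(t)\,dt=0$ and $\mu_2:=\int t^2H'(t)\,dt<\infty$.

**(H6)** $h\to0$, $r\to0$, $nph\to\infty$, and $\phi_x(sr)/\phi_x(r)\to\beta_x(s)$ for each $s\in[0,1]$.

**(H7)** $K$ is nonnegative and Lipschitz on $[0,1]$, and $\beta_1>0$.

For $m=2$, the conditions on the $\Psi_k$ are contained in (H8) of RS. The expansions involve

$$b_k=\frac{\mu_2}2F^{(k+2)}h^2+\frac{\beta_0}{\beta_1}\Psi_k'(0)\,r,\qquad s_k^2=\frac{\beta_2}{\beta_1^2}\,f\int(H^{(k)})^2,$$

and the scales $\rho=h^2+r$ and $v_k=(nph^{2k-1})^{-1/2}$.

### A. Mean squared convergence

**Theorem 3.1.**

Assume (1), (2) and (H1)–(H7) with $m=2$, and let $F(y|x)<1$. Then $\mathbb P(\widetilde\lambda'=\widehat\lambda')\to1$ and

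$$\mathbb E(\widetilde\lambda'-\lambda')^2=B_{\mathbf n}^2+\frac{\sigma^2}{nh^3\phi_x(r)}+o(h^4+r^2)+o\Big(\frac1{nh^3\phi_x(r)}\Big),\tag{5}$$

where

$$B_{\mathbf n}=\frac{b_2+2\lambda b_1+(\lambda'+\lambda^2)b_0}{1-F},\qquad\sigma^2=\frac{\beta_2\,\lambda}{\beta_1^2(1-F)}\int(H'')^2.$$

If $H$ also satisfies (4), then (5) holds for the unmodified estimator $\widehat\lambda'$.

**Proof:**

Let $(T,\tau,b)$ stand for either $(D-G_0,\,1-F,\,-b_0)$ or $(D,1,0)$. The second choice is needed only for Corollary 3.5. In both cases

$$T=(n\mathbb EK_{\mathbf 1})^{-1}\sum_{\mathbf i}K_{\mathbf i}w_{\mathbf i},$$

where $w_{\mathbf i}\in[0,1]$ is a function of $Y_{\mathbf i}$.

Call a sequence of random variables *negligible* if it is uniformly bounded and tends to zero in probability. Such a sequence also tends to zero in $L^2$. We use three lemmas, proved in Section 5 under (1), (2) and (H1)–(H7).

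**Lemma 3.2.**

We have $\mathbb EK_{\mathbf 1}\sim\beta_1p$ and $\mathbb EG_k=F^{(k)}+b_k+o(\rho)$ for $0\le k\le m$. For $1\le k\le m$, the variables $\zeta_{\mathbf i}=K_{\mathbf i}H_{\mathbf i}^{(k)}$ satisfy

$$\frac{\mathbb E|\zeta_{\mathbf i}|^l}{hp}\to\beta_lf\int|H^{(k)}|^l\quad(l=1,2),\qquad\mathbb E|\zeta_{\mathbf i}\zeta_{\mathbf j}|\le C(hp)^{1+1/a}\quad(\mathbf i\ne\mathbf j).$$

**Lemma 3.3.**

Let $q=q_{\mathbf n}\in(0,1]$, and let $\zeta_{\mathbf i}=\zeta_{\mathbf n}(Z_{\mathbf i})$ satisfy

$$|\zeta_{\mathbf i}|\le C,\qquad\mathbb E|\zeta_{\mathbf i}|\le Cq,\qquad\mathbb E|\zeta_{\mathbf i}\zeta_{\mathbf j}|\le Cq^{1+1/a}\quad(\mathbf i\ne\mathbf j).\tag{6}$$

For a set $I$ of $\nu$ sites, put $U=(\nu q)^{-1/2}\sum_{\mathbf i\in I}(\zeta_{\mathbf i}-\mathbb E\zeta_{\mathbf i})$. Then:

(i) $\mathbb EU^2\le C$.

(ii) If $q\to0$ and $\nu q\to\infty$, then $\mathbb EU^2=q^{-1}\mathbb E\zeta_{\mathbf 1}^2+o(1)$, and $\|AU\|_2\to0$ for every negligible $A$.

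**Lemma 3.4.**

If $\tau>0$, the event $\mathcal G=\{T\ge\tau/6\}$ satisfies $\mathbb P(\mathcal G^c)\le C(np)^{-2}$.

*Step 1: one ratio.* Fix $1\le k\le m$ and put

$$\theta_k=F^{(k)}/\tau,\qquad\Lambda_k=(G_k-\theta_kT)/\tau,\qquad W_k=\Lambda_k-\mathbb E\Lambda_k.$$

Lemma 3.2 gives $\mathbb ET=\tau+b+o(\rho)$, and hence

$$\mathbb E\Lambda_k=B_k+o(\rho),\qquad B_k:=(b_k-\theta_kb)/\tau.$$

Lemma 3.3(i), applied to $K_{\mathbf i}w_{\mathbf i}$ with $q=p$, gives $\|T-\mathbb ET\|_2\le C(np)^{-1/2}=o(v_k)$. Lemma 3.3(ii), applied to $K_{\mathbf i}H_{\mathbf i}^{(k)}$ with $q=hp$, then gives

$$\|W_k\|_2^2=\big(s_k^2/\tau^2+o(1)\big)v_k^2,\qquad\|AW_k\|_2=o(v_k)\ \text{ for negligible }A.\tag{7}$$

Let $e_k$ be the error in estimating $\theta_k$ by $G_k/T$ clipped at $\pm Lh^{-k}$. On $\mathcal G$, the unclipped error is exactly $\tau\Lambda_k/T$. For large $n$ we have $|\theta_k|\le Lh^{-k}$, so clipping multiplies this error by a factor $\gamma\in[0,1]$. Therefore

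$$e_k=(1+A)\Lambda_k+e_k\mathbb 1_{\mathcal G^c},\qquad1+A:=\mathbb 1_{\mathcal G}\,\gamma\tau/T\in[0,6].\tag{8}$$

Since $T\to\tau$ and $h^kG_k\to0$ in $L^2$, the probability that clipping acts tends to zero, and $A$ is negligible. Lemma 3.4 gives

$$h^{-k}\,\mathbb P(\mathcal G^c)^{1/2}\le Cv_k(nph)^{-1/2}=o(v_k).\tag{9}$$

As $|e_k|\le Ch^{-k}$, relations (7)–(9) yield

$$\|e_k-B_k-W_k\|_2=o(\rho+v_k).\tag{10}$$

*Step 2: the derivative.* Take $T=D-G_0$, so that $\theta_k=R_k$ and

$$\widetilde\lambda'-\lambda'=e_2+2\lambda e_1+e_1^2.$$

By (10) and (H6), $\|e_1\|_2\to0$. Thus $he_1$, which is bounded, is negligible. Multiplying (8) for $k=1$ by $e_1$ gives

$$e_1^2\le C\rho|e_1|+6h^{-1}|he_1|\,|W_1|+Ch^{-2}\mathbb 1_{\mathcal G^c}.$$

The three terms have $L^2$ norms $o(\rho)$, $o(v_1/h)$ and $o(v_2)$, the last two by (7) and (9). Since $v_1=hv_2$, we obtain $\|e_1^2\|_2=o(\rho+v_2)$ and $\|W_1\|_2=o(v_2)$. Using (10) for $k=1,2$,

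$$\big\|\widetilde\lambda'-\lambda'-(B_2+2\lambda B_1)-W_2\big\|_2=o(\rho+v_2).$$

Here $B_2+2\lambda B_1=B_{\mathbf n}=O(\rho)$, and $W_2$ is centered with variance $(\sigma^2+o(1))v_2^2$. Taking second moments proves (5). Under (4), $\widetilde\lambda'=\widehat\lambda'$. □

Taking second moments in (10) also gives the following results.

**Corollary 3.5.**

Assume (1), (2) and (H1)–(H7) with $m=j\ge1$. Then

$$\mathbb E\big(\widehat F^{(j)}-F^{(j)}\big)^2=b_j^2+\frac{s_j^2}{nh^{2j-1}\phi_x(r)}+o(h^4+r^2+v_j^2).$$

Indeed, take $T=D$ and $L=\sup|H^{(j)}|$, for which clipping never acts.

**Corollary 3.6.**

Under the hypotheses of Theorem 3.1, for $k=1,2$,

$$\mathbb E(\widetilde R_k-R_k)^2=\frac{(b_k+R_kb_0)^2+s_k^2v_k^2}{(1-F)^2}+o(h^4+r^2+v_k^2).$$

Under (4), the same holds for $\widehat R_1=\widehat\lambda$ and for $\widehat R_2$.

**Remark 3.7.**

1. ***Notes on the estimator.*** RS do not define their estimator of the hazard derivative. Theorem 3.1 treats the derivative of $\widehat\lambda$. Their bias formula suggests $\widehat f'/(1-\widehat F)=\widehat R_2$ instead, which Corollary 3.6 covers.

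2. ***Notes on the constants.*** Our $\sigma^2$ is the variance constant of their Theorem 3.19, with $\beta_1,\beta_2$ defined as in their Theorem 3.8. The bias constants differ. For example, the coefficient of $h^2$ in the bias of $G_2$ is $\frac12f'''\int t^2H'$, where RS have $\frac12f''\int t^2H''$. Corollary 3.5 also replaces the variance constant of their Theorem 3.8, which can be negative as printed. The remainder $o(h^4+r^2)$ in (5) improves on their $o(h^4+r)$.

3. ***Notes on the dependence conditions.*** RS assume $\sum_{i\ge1}i^\delta\varphi(i)<\infty$, which is (2) when $N=1$. Their proof of Lemma 3.22, however, sums $\|\mathbf i\|^{Na}\varphi(\|\mathbf i\|)$ over the lattice. That proof also uses a bound on conditional moments of pairs of responses, and their proof of Lemma 3.4 invokes the conditional density of such pairs. Conditions (2) and (H3) serve these purposes here.

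## 4. Applications

### A. Choice of the kernel and the bandwidths

The logistic function $H(t)=(1+e^{-t})^{-1}$ satisfies (H5). It also satisfies (4) with $L=1$, since $H'=H(1-H)$ and $H''=H'(1-2H)$.

Suppose that the other hypotheses of Theorem 3.1 hold and that $\phi_x(s)\sim cs^\kappa$ with $\kappa>0$. The choice $r=h^2$, $h=n^{-1/(7+2\kappa)}$ balances the terms of (5) and gives

$$\mathbb E(\widehat\lambda'-\lambda')^2=O\big(n^{-4/(7+2\kappa)}\big).$$

### B. Limits of the expansion

The next result is not used in the proof of Theorem 3.1. It shows why the statement of RS had to be changed.

**Proposition 4.1.**

Expansion (5) for $\widehat\lambda'$ can fail after any one of the following changes, all other hypotheses being kept.

(i) Condition (4) is deleted. The mean squared error can then be infinite, even for independent data.

(ii) For $N=2$, condition (2) is replaced by $\sum_{i\ge1}i^\delta\varphi(i)<\infty$.

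(iii) Hypothesis (H3) is deleted.

## 5. Proofs of Technical Lemmas

**Proof of Lemma 3.2:**

For Lipschitz $u$, Fubini's theorem and dominated convergence give

$$p^{-1}\mathbb E\big[u(d(x,X)/r)\mathbb 1_{\{d(x,X)<r\}}\big]=u(1)-\int_0^1u'(s)\frac{\phi_x(sr)}{\phi_x(r)}\,ds\to M(u).$$

Hence $\mathbb EK_{\mathbf 1}^l/p\to\beta_l$ for $l=1,2$, and $\mathbb E[K_{\mathbf 1}d(x,X_{\mathbf 1})]/(rp)\to\beta_0$.

Shrink $J$ and $\mathcal N_x$ so that the derivatives in (H4) are bounded. Choose a smooth function $\chi$ with values in $[0,1]$, compactly supported in $J$ and equal to one near $y$. Write $F(\cdot|z)=P_z+Q_z$, where $P_z(v)=\int_{-\infty}^v\chi(u)f(u|z)\,du$. Then $P_z$ has uniformly bounded derivatives up to order $m+2$. The function $Q_z$ is nondecreasing, and constant on a fixed neighborhood of $y$.

By (H5), which also implies $H(t)-\mathbb 1_{\{t>0\}}=o(t^{-2})$, we have uniformly for $d(x,z)<r$

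$$h^{-k}\mathbb E[H_{\mathbf 1}^{(k)}|X_{\mathbf 1}=z]=\int H'(t)P_z^{(k)}(y-ht)\,dt+Q_z^{(k)}(y)+o(h^2).$$

By Taylor's formula, (H4) and dominated convergence, the right side equals

$$F^{(k)}(y|z)+\tfrac12\mu_2F^{(k+2)}(y|x)h^2+o(h^2).$$

Average this with weight $K_{\mathbf 1}/\mathbb EK_{\mathbf 1}$ and use the expansion of $\Psi_k$. This gives the formula for $\mathbb EG_k$.

Now let $k\ge1$. If $Y_{\mathbf i}\notin J$, then $|H_{\mathbf i}^{(k)}|\le Ch^3$. On $J$ we substitute $v=y-ht$. For covariates within distance $r$ of $x$, (H4) and (H3) give uniformly

$$\mathbb E\big[|H_{\mathbf i}^{(k)}|^l\,\big|\,X_{\mathbf i}\big]=hf\int|H^{(k)}|^l+o(h),\qquad\mathbb E\big[|H_{\mathbf i}^{(k)}H_{\mathbf j}^{(k)}|\,\big|\,X_{\mathbf i},X_{\mathbf j}\big]\le Ch^2.$$

The remaining claims follow from (H2), since $h^2p^{1+1/a}\le(hp)^{1+1/a}$ for $h\le1$. □

**Proof of Lemma 3.3:**

Centering preserves (6) and changes $q^{-1}\mathbb E\zeta_{\mathbf 1}^2$ by $O(q)$, so assume $\mathbb E\zeta_{\mathbf i}=0$. Put $\xi_{\mathbf i}=\zeta_{\mathbf i}/\sqrt{\nu q}$, and let $g$ be 1-Lipschitz with $g(0)=0$.

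Fix $\mathbf i\in I$ and list the other sites as $\mathbf j_1,\mathbf j_2,\dots$ in order of nonincreasing distance from $\mathbf i$. Then $g(U-\xi_{\mathbf i})=\sum_l\Delta_l$, where

$$\Delta_l=g(\xi_{\mathbf j_1}+\dots+\xi_{\mathbf j_l})-g(\xi_{\mathbf j_1}+\dots+\xi_{\mathbf j_{l-1}}).$$

We have $|\Delta_l|\le|\xi_{\mathbf j_l}|$, and $\Delta_l$ depends only on sites at distance at least $\|\mathbf i-\mathbf j_l\|$ from $\mathbf i$. So $|\mathbb E\xi_{\mathbf i}\Delta_l|$ can be bounded either by (6) or by (1) and (3). Taking the smaller bound and summing over $l$ and $\mathbf i$ gives

$$\Big|\sum_{\mathbf i\in I}\mathbb E\,\xi_{\mathbf i}\,g(U-\xi_{\mathbf i})\Big|\le C\omega(q),\qquad\omega(q):=\sum_{\mathbf j\ne0}\min\Big(q^{1/a},\frac{\varphi(\|\mathbf j\|)}q\Big).\tag{11}$$

According as $q\le\|\mathbf j\|^{-\delta}$ or not, the summand is at most $\|\mathbf j\|^{-\delta/a}$ or $\|\mathbf j\|^\delta\varphi(\|\mathbf j\|)$. Both are summable over $\mathbb Z^N\setminus\{0\}$, by $\delta/a>N$ and (2). Thus $\omega$ is bounded, and $\omega(q)\to0$ as $q\to0$ by dominated convergence.

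Taking $g(u)=u$ gives $\mathbb EU^2=q^{-1}\mathbb E\zeta_{\mathbf 1}^2+O(\omega(q))$. This proves (i) and the first claim of (ii).

For the second claim, put $V=\sum_{\mathbf i}\xi_{\mathbf i}^2$. The squares $\zeta_{\mathbf i}^2$ also satisfy (6), so (i) gives $\operatorname{Var}V\le C/(\nu q)$. Since $\mathbb EV\le C$, we have $\|V\|_2\le C$.

Fix $t>0$ and take $g(u)=\operatorname{sign}(u)(|u|-t-1)_+$. For large $n$ all $|\xi_{\mathbf i}|\le1$, so

$$\xi_{\mathbf i}\big(g(U)-g(U-\xi_{\mathbf i})\big)\le\xi_{\mathbf i}^2\,\mathbb 1_{\{|U|>t\}}\le\xi_{\mathbf i}^2\,|U|/t.$$

Summing, and using $g(u)^2\le ug(u)$ and (11), we get

$$\mathbb Eg(U)^2\le\|V\|_2\|U\|_2/t+C\omega(q)\le C/t+o(1).$$

Finally, $|U|\le t+1+|g(U)|$. For negligible $A$ it follows that

$$\|AU\|_2\le(t+1)\|A\|_2+C\|g(U)\|_2,$$

so $\limsup\|AU\|_2\le Ct^{-1/2}$. Let $t\to\infty$. □

**Proof of Lemma 3.4:**

Since $\varphi$ is nonincreasing, summing (2) over $\|\mathbf j\|\le t$ gives $\varphi(t)\le Ct^{-N-\delta}\le Ct^{-2N}$ for $t\ge1$.

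Let $I'$ and $I''$ be the parts of $I_{\mathbf n}$ formed by the first and the last $\lceil n_1/3\rceil$ values of the first coordinate. Their distance is at least $cn^{1/N}$ for large $n$. Let $T'$ and $T''$ be the averages of $K_{\mathbf i}w_{\mathbf i}/\mathbb EK_{\mathbf 1}$ over $I'$ and $I''$. Both have mean $\mathbb ET\to\tau$, and variance at most $C/(np)$ by Lemma 3.3(i).

All summands are nonnegative, so $T\ge\max(T',T'')/3$. Hence $\mathcal G^c$ forces both $T'<\tau/2$ and the event $S=\{T''<\tau/2\}$. For large $n$,

$$\mathbb P(\mathcal G^c)\le C\,\mathbb E\big[(T'-\mathbb ET)^2\mathbb 1_S\big]=C\operatorname{Var}(T')\,\mathbb P(S)+C\operatorname{Cov}\big((T'-\mathbb ET)^2,\mathbb 1_S\big).$$

The first term is at most $C(np)^{-2}$ by Chebyshev's inequality. In the second, the square is an average of variables bounded by $Cp^{-2}$, each depending on at most two sites of $I'$. By (1) and (3), this term is at most $Cp^{-2}\varphi(cn^{1/N})\le C(np)^{-2}$. □

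**Proof of Proposition 4.1:**

In all three examples, $\mathcal F=\mathbb R$, $x=y=0$ and $K(s)=2-s$. The pair $(X,Y)$ has the uniform law $\pi$ on $[0,1]\times[-1,1]$. Thus $p=r$, $B_{\mathbf n}=0$ and $\sigma^2>0$.

(i) Take independent data, $H'(t)=\frac{35}{32}(1-t^2)_+^3$, and $h,r<1$. With positive probability, exactly one $X_{\mathbf i}$ is smaller than $r$. Given this event, $t=-Y_{\mathbf i}/h$ has a constant positive density on $(0,1)$, and there

$$\widehat\lambda'=h^{-2}\ell'(t),\qquad\ell=H'/(1-H).$$

Since $\ell(t)\sim4/(1-t)$ as $t\uparrow1$, we have $\int_0^1|\ell'|=\infty$. Hence $\mathbb E|\widehat\lambda'|=\infty$. Likewise $\mathbb E|\widehat R_2|=\infty$, because $H''/(1-H)\sim-12(1-t)^{-2}$. This example satisfies all the hypotheses of Theorem 3.19 of RS.

(ii) Take $H$ logistic and $I_{\mathbf n}$ square. Consider a Poisson process of discs in $\mathbb R^2$, with center $z$, radius $t\ge1$ and intensity $\kappa\,t^{-13/2}dz\,dt$. Choose $\kappa$ so that a given point is covered with probability $1/2$. Independently of the discs, let all the $X_{\mathbf i}$ and $U_{\mathbf i}$ be independent and uniform on $[0,1]$. Put $Y_{\mathbf i}=-U_{\mathbf i}$ if $\mathbf i$ is covered, and $Y_{\mathbf i}=U_{\mathbf i}$ otherwise.

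For two sets of sites at distance $s$, the expected number of discs meeting both is at most $C\min(|E|,|E'|)s^{-7/2}$. Deleting these discs makes the fields on the two sets independent. So (1) holds with $\varphi(s)=s^{-7/2}$, and the one-dimensional series converges for $\delta=9/4$. Hypothesis (H2) holds for any $a\in(1,9/8)$, and (H3) holds with $C=1$.

Take $r=n^{-1/20}$ and $h=n^{-9/10}$, so that $nph\to\infty$. All of $I_{\mathbf n}$ is covered with probability at least $cn^{-7/4}$, since one large disc suffices. Given this event, the data are independent with $Y_{\mathbf i}$ uniform on $[-1,0]$. Chebyshev's inequality gives, in conditional probability,

$$\big(h^{-1}(D-G_0),\ G_1,\ hG_2\big)\to\big(\log2,\ \tfrac12,\ -\tfrac14\big).$$

Thus $h^2\widehat\lambda'$ has a nonzero limit, and

$$\mathbb E(\widehat\lambda'-\lambda')^2\ge ch^{-4}n^{-7/4}=cn^{1/10}v_2^2.$$

As $v_2\to\infty$, this contradicts (5).

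(iii) Take $N=1$, $H$ logistic and $h=r=n^{-2/9}$. Let $Z_i^\circ$ be independent with law $\pi$, and let $\varepsilon_i$ be fair coins, independent of everything else. Put $\Sigma=\{(u,v):v^2\le u\}$, so that $\pi(\Sigma)=2/3$. Set $Z_i=Z_{i-1}^\circ$ if $\varepsilon_i=1$ and both $Z_{i-1}^\circ$ and $Z_i^\circ$ lie in $\Sigma$. Otherwise set $Z_i=Z_i^\circ$.

This sequence is stationary and 1-dependent, with marginal law $\pi$. The law of $(Z_1,Z_2)$ is $\frac29\pi|_\Sigma$ carried by the diagonal, plus a measure bounded by $3\pi\otimes\pi$. Hence (H2) holds with $a=2$. For $\zeta_i=K_iH_i''$, since $h/\sqrt r\to0$,

$$\operatorname{Cov}(\zeta_1,\zeta_2)=\tfrac29\,\mathbb E\big[\zeta_1^2\mathbb 1_{\{Z_1\in\Sigma\}}\big]+O(h^2r^2)\sim\tfrac29\,\mathbb E\zeta_1^2.$$

The asymptotic variance of $G_2$ is therefore multiplied by $13/9$.

The even sites and the odd sites each form an independent sequence. Applying Lemma 3.3 to them separately gives $\|W_k\|_2=O(v_k)$ and the second part of (7) for $k=1,2$. The rest of the proof of Theorem 3.1 does not use (H3). It yields (5) with $\frac{13}9\sigma^2$ in place of $\sigma^2$. Since $h^4+r=o(v_2^2)$, the expansion with $\sigma^2$ is false. □
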